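# Beyond clique facets for the double-assignment plant location problem with co-location

Claude

*Autonomous unpublished manuscript*

## Abstract

In the double-assignment plant location problem with co-location, each client is served by two facilities and tied clients must share one. Marín and Pelegrín determined the clique facets of its set packing polytope. We embed their partition inequalities in a larger family of facets and introduce a second family. For arbitrary ties and at least three sites, we prove that these families, with the assignment and nonnegativity constraints, contain every facet that involves at most two clients. More generally, they contain every facet whose clients interact along a forest. These acyclic facets have coefficients in {0, 1, 2} and can be separated exactly by minimum cuts. In particular, the two-client clique inequalities, whose separation had been reported to be NP-hard, are separable in polynomial time. With three clients, however they are tied, the largest facet coefficient grows at least exponentially with the number of sites.

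*Keywords:* Discrete location, Set packing, Facets, Exact separation

*MSC:* 90C10, 90C57, 90B80

## 1. Introduction

Exact methods in facility location depend on good linear descriptions of the feasible solutions. For the Simple Plant Location Problem, such descriptions have long been studied through set packing. Cho et al. [1, 2] found all the facets for three plants and for three clients. Further families and separation algorithms appear in [3, 4]. Models that allocate each demand to a pair of facilities have also received polyhedral treatment, notably two-level location [5] and hub location [6].

Marín and Pelegrín [7] introduced the double-assignment plant location problem with co-location (DPLP). Each client is allocated to two open facilities, and some pairs of clients, called tied, need a facility in common. The main theorem of [7] lists the clique facets of a set packing formulation. We are not aware of later work on the other facets of this polytope. A related result is due to Bärmann, Gemander and Merkert [8]: for multiple-choice problems with pairwise conflicts and an acyclic dependency graph, the clique inequalities of the conflict graph suffice. In the DPLP this covers the allocation variables when the ties form a forest. It does not cover the location variables, which create odd holes with only two clients.

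This paper goes beyond clique facets. With $m\ge3$ sites and arbitrary ties, its contributions are the following.

(i) We give two families of facets, with coefficients in $\{0,1,2\}$, whose simplest members are the linking constraints and the partition cliques of [7].

(ii) We determine all the facets that involve at most two clients, and all those whose client graph (Definition 1) is a forest. A tied pair supports fewer than $2^m$ partition cliques, but $2^{\Theta(m^2)}$ facets.

(iii) We show that with three or more clients some facets need coefficients exponential in $m$.

(iv) We separate all the facets in (ii) exactly in polynomial time. This corrects a hardness claim in [7].

Section 2 recalls the formulation. Section 3 presents the new facets, and Section 4 proves the classification. Section 5 deals with three clients and with cycles of ties. Separation is the subject of Section 6, and Section 7 concludes.

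## 2. Problem statement and formulation

Let $I$ be a set of $n\ge2$ clients and $J$ a set of $m\ge3$ sites. The ties are the edges of a graph $G_T=(I,E_T)$. For $S\subseteq J$, let $P(S)$ be the set of unordered pairs in $S$, and put $P=P(J)$.

The binary variable $z_{ie}$ equals one if client $i$ uses the pair $e\in P$. As in [7], $y_j=1$ means that site $j$ is **closed**. We abbreviate
$$z_i(F)=\sum_{e\in F}z_{ie},\qquad x_{ij}=\sum_{e\ni j}z_{ie},$$
and write $\rho(S)=\sum_{j\in S}\rho_j$ for any vector $\rho$ indexed by sites. The symbol $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise.

The constraints of the three-indexed formulation in [7] are
$$z_i(P)\le1\qquad i\in I,\tag{1}$$
$$x_{ij}+y_j\le1\qquad i\in I,\ j\in J,\tag{2}$$
$$z_{ie}+z_{i'}(P(J\setminus e))\le1\qquad ii'\in E_T,\ e\in P.\tag{3}$$
Let $\mathcal B$ be the convex hull of their binary solutions. The DPLP minimizes opening and allocation costs over the face on which every constraint (1) is tight.

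The polytope $\mathcal B$ is the stable set polytope of the conflict graph $G$ of (1)–(3). It is therefore full-dimensional. Its facets are the nonnegativity constraints and certain inequalities $\pi z+\rho y\le\pi_0$ with $\pi,\rho\ge0$. We identify inequalities that differ by a positive factor.

Theorem 1 of [7] states that the clique facets of $\mathcal B$ are (1), (2) and
$$\sum_{i\in C}z_i(P(J_i))\le1,\tag{4}$$
where $C$ is a set of at least two pairwise tied clients and $(J_i)_{i\in C}$ is a partition of $J$ with every $|J_i|\ge2$.

**Definition 1.** An inequality $\pi z+\rho y\le\pi_0$ *involves* client $i$ if $\pi_{ie}\ne0$ for some $e$. Its *client graph* has the involved clients as nodes. Two of them, $i$ and $i'$, are adjacent if they are tied, or if there are a site $j$ and pairs $e,e'\ni j$ with $\rho_j,\pi_{ie},\pi_{i'e'}$ all nonzero.

## 3. Two families of facets

**Example 1.** Let $J=\{1,\dots,5\}$ and let $p,q$ be tied. Each of the five terms of
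$$z_{p,12}+x_{p5}+y_5+x_{q5}+z_{q,34}\le2$$
is the sum of the variables in a clique of $G$, and cyclically consecutive terms are in conflict. This is a blown-up odd hole through a location variable. Even without the tie, $z_{p,12}$, $y_1$, $z_{q,13}$, $z_{q,23}$, $y_2$ induce an odd hole.

We generalize both structures. For distinct clients $p,q$, tied or not, a set $M\subseteq J$ and a set $D\subseteq P(M)$, the *graph inequality* is
$$z_p(D)-z_q(D)+\sum_{j\in M}(x_{qj}+y_j)\le|M|.\tag{5}$$
It is *admissible* if $M\neq\emptyset$, the graph $(M,D)$ is connected and, when $M=J$, no node of this graph is adjacent to all the others. For $|M|=1$ it is (2).

For the second family, let $C$ be a set of pairwise tied clients with two distinguished members $p\ne q$. Partition $J$ into sets $M$ and $J_i$, $i\in C$, where empty parts are allowed. The following sets of pairs are called *blocks*:

- $\{e\}$, for each $e\in P(M)$;
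- $\{\{j,k\}:k\in J_i\}$, for each $j\in M$ and $i\in C\setminus\{p,q\}$.

Give each block to exactly one of $p$ and $q$, and let $F_p$ and $F_q$ be the unions of the blocks they receive. The *extended partition inequality* is
$$\sum_{i\in C}z_i(P(J_i))+\sum_{j\in M}(x_{pj}+x_{qj}+y_j)-z_p(F_p)-z_q(F_q)\le|M|+1.\tag{6}$$
It is *admissible* if $|J_i|\ge2$ for all $i\in C$. For $M=\emptyset$ it is (4). After collecting terms, all coefficients in (5) and (6) lie in $\{0,1,2\}$.

In the next two proofs, a point is specified by the pairs given to some clients. The other clients are unassigned and, unless otherwise stated, $y_j=1$ exactly for the unused sites of $M$. We write $\langle e,f\rangle$ for the point where only $p$ and $q$ are assigned, to $e$ and $f$ respectively; $\emptyset$ stands for no assignment. In every point used below, the assigned pairs intersect pairwise, so the point is feasible for any $G_T$.

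To prove that an inequality is a facet, we take an equation $\pi z+\rho y=\pi_0$ satisfied by all its tight points. We then show that this equation is a multiple of the one defining the face.

**Proposition 1.** *Every inequality (5) is valid for $\mathcal B$. If it is admissible, it defines a facet.*

*Proof.* At a binary feasible point, each term $x_{qj}+y_j$ is at most one. If $z_p(D)-z_q(D)=1$, then $p$ uses a pair of $D$ that $q$ does not use. Some site $j\in M$ of that pair is open and unused by $q$, so $x_{qj}+y_j=0$. This proves validity.

Now let (5) be admissible. At $\langle e,f\rangle$, the left-hand side minus $|M|$ equals
$$[e\in D]-[f\in D]-|M\cap(e\setminus f)|.$$
The point $\langle\emptyset,\emptyset\rangle$ is tight, and stays so if a site outside $M$ is closed. Hence $\rho_j=0$ for $j\notin M$, and $\pi_0=\rho(M)$. Every tight point $\langle e,f\rangle$ thus gives
$$\pi_{pe}+\pi_{qf}=\rho(e\cup f).$$

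Every $\langle g,g\rangle$ is tight, and stays so if a third client $h$ is assigned to $g$. Hence $\pi_{hg}=0$ for $h\ne p,q$. For $f\notin D$, the tight points $\langle\emptyset,f\rangle$ and $\langle f,f\rangle$ give $\pi_{qf}=\rho(f)$ and $\pi_{pf}=0$.

Let $e=\{j,k\}\in D$. By admissibility there is a pair $f\notin D$ containing $j$. The point $\langle e,f\rangle$ is tight and gives $\pi_{pe}=\rho_k$. Exchanging $j$ and $k$ gives $\pi_{pe}=\rho_j$. Since $(M,D)$ is connected, $\rho$ has a constant value $\lambda$ on $M$. Finally, $\langle e,e\rangle$ gives $\pi_{qe}=\lambda$. All coefficients are $\lambda$ times those of (5). □

**Proposition 2.** *Every inequality (6) is valid for $\mathcal B$. If it is admissible, it defines a facet.*

*Proof.* Take a binary feasible point where $p$ and $q$ use $e$ and $f$, possibly empty. The left-hand side minus $|M|$ is at most $\kappa+\sigma$, where
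$$\kappa=\sum_{i\in C}z_i(P(J_i)),\qquad\sigma=|e\cap f\cap M|-[e\in F_p]-[f\in F_q].$$
The ties give $\kappa\le1$. If $|e\cap f\cap M|=2$, then $e=f$ belongs to a block, so $\sigma\le1$ in all cases.

Suppose that $\kappa=1$, with client $i$ using $g\subseteq J_i$, and that $e\cap f$ contains a site $j\in M$. Then $i\ne p,q$, and both $e$ and $f$ meet $g$. So both belong to the block of $j$ and $i$, and $\sigma=0$. Therefore $\kappa+\sigma\le1$ always, which proves validity.

Now let (6) be admissible. We determine the coefficients in four steps.

1. *Sites outside $M$.* For $i\in C$ and $g\in P(J_i)$, assigning only $i$ to $g$ gives a tight point. It stays tight if a site outside $M\cup g$ is closed. Since $|C|\ge2$, we get $\rho_j=0$ for all $j\notin M$. With $\gamma=\pi_0-\rho(M)$, it follows that $\pi_{ig}=\gamma$.

2. *Pairs disjoint from $M$.* Let $f\cap M=\emptyset$, and let $\pi_{hf}$ be a coefficient not found in Step 1. Then $f$ meets some $J_i$ with $i\ne h$. Assign $i$ to a pair of $P(J_i)$ meeting $f$, and assign $h$ to $f$. This point is tight, so $\pi_{hf}=0$.

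3. *Clients $p$ and $q$.* Fix $j\in M$, $k\in J_q$ and $l\in J_p$. For $g\in P(J_q)$ containing $k$, the point $\langle\{j,k\},g\rangle$ is tight and gives $\pi_{p,jk}=\rho_j$. Symmetrically, $\pi_{q,jl}=\rho_j$. The tight point $\langle\{j,k\},\{j,l\}\rangle$ then gives $\rho_j=\gamma$.

   For any $e\ni j$ with $e\notin F_p$, the point $\langle e,\{j,l\}\rangle$ is tight. Hence $\pi_{pe}=\rho(e)=\gamma|e\cap M|$. The symmetric statement holds for $q$.

   Let $e\in F_p$, so that $\pi_{qe}=\rho(e)$. If $e\subseteq M$, the tight point $\langle e,e\rangle$ gives $\pi_{pe}=\gamma$. Otherwise $e$ meets some $J_i$ with $i\ne p,q$. Assign $p$ and $q$ to $e$, and $i$ to a pair of $P(J_i)$ meeting $e$. This point is tight and gives $\pi_{pe}=0$. In both cases $\pi_{pe}=\gamma(|e\cap M|-1)$. The case $e\in F_q$ is symmetric.

4. *Other clients.* Let $h\ne p,q$, and let $f$ meet $M$. Put $g=f$ if $f\subseteq M$. If $f\cap M=\{j\}$, put $g=\{j,l\}$ with $l\in J_p$. The point $\langle g,g\rangle$ is tight, and assigning $h$ to $f$ keeps it tight without changing $y$. Hence $\pi_{hf}=0$.

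All coefficients, and $\pi_0$, are $\gamma$ times those of (6). □

The new facets can improve the bound even when allocation costs are additive over the two facilities, as they are in [7].

**Example 2.** Let $M=\{1,2,3,4\}$, $J=M\cup\{5\}$ and $D=\{13,14,23,24\}$. Sites in $M$ cost 1 to open and site 5 is free. There are two tied clients $p,q$, and a client $w_e$ for each $e\in P(M)$. Client $w_e$ is tied to $q$ if $e\in D$, and to $p$ otherwise. Clients $p,q$ may not use site 5, and $w_e$ may not use the sites of $e$. All other allocations are free, and every client must be served.

Constraints (3) force $z_p(D)=1$ and $z_q(D)=0$. Inequality (5) becomes $y(M)\le1$, which gives the lower bound 3. This value is attained by assigning $p$ to 13 and $q$ to 12. Each $w_e$ then uses site 5 and one site, outside $e$, of the client it is tied to.

Average this assignment with an analogous one having $p$ at 24 and $q$ at 34. Set $y_j=1/2$ on $M$ and $y_5=0$. The resulting point satisfies (2). It also satisfies (1) and (4), since its $z$-part is an average of feasible assignments. Its cost is 2. Thus all the clique facets together leave a gap, which a single graph inequality closes.

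## 4. Facets with an acyclic client graph

Let $Q\supseteq\mathcal B$ be the polyhedron defined by nonnegativity, (1), the admissible inequalities (5), and the admissible inequalities (6) with $|C|=2$.

Fix a point $(z,y)$ and two distinct clients $p,q$. Put
$$s_j=x_{pj}+x_{qj}+y_j-1,\qquad\mu_e=\min\{z_{pe},z_{qe}\}.$$
For a partition $(A,M,B)$ of $J$, with empty parts allowed, define
$$\Phi(A,M,B)=z_p(P(A))+z_q(P(B))+\sum_{j\in M}s_j-\sum_{e\in P(M)}\mu_e .$$
If $p,q$ are tied, $\Phi(A,M,B)-1$ is the largest violation of an inequality (6) with $C=\{p,q\}$, $J_p=A$ and $J_q=B$.

**Lemma 1.** *At every point of $Q$,*
$$\Phi(A,M,\emptyset)\le z_p(P)\quad\text{and}\quad\Phi(\emptyset,M,B)\le z_q(P)$$
*for all partitions of these forms. If $p,q$ are tied, then also $\Phi(A,M,B)\le1$ for all partitions.*

*Proof.* We first show that every inequality (5) holds on $Q$. It is the sum of the inequalities (5) of the connected components of $(M,D)$. These are admissible unless $M=J$ and some node $h$ is adjacent to all the others. In that case, (5) is the sum of $x_{ph}+y_h\le1$ and the inequality (5) of the graph with $h$ deleted, whose components are admissible.

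If $J=A\cup M$, counting each pair gives $z_p(P(A))+\sum_{j\in M}x_{pj}=z_p(P)+z_p(P(M))$. Hence
$$\Phi(A,M,\emptyset)-z_p(P)=\sum_{e\in P(M)}(z_{pe}-z_{qe})^++\sum_{j\in M}(x_{qj}+y_j-1).\tag{7}$$
The right-hand side is the largest violation of (5) over $D\subseteq P(M)$, so it is nonpositive. The second inequality of the lemma is symmetric.

Let $p,q$ be tied. If $|A|,|B|\ge2$, then $\Phi\le1$ by (6). If $|B|\le1$, then
$$\Phi(A,M,B)\le\Phi(A\cup B,M,\emptyset)\le z_p(P)\le1.$$
The case $|A|\le1$ is symmetric. □

The next proof associates an interval with each site and decomposes a valid inequality by sweeping a threshold across these intervals. Decomposition into level sets is a standard device for submodular functions [9]. Here each level has three parts, and overlapping intervals produce the terms $\mu_e$.

**Proposition 3.** *Let $\pi z+\rho y\le\pi_0$ be valid for $\mathcal B$, with $\rho\ge0$. If it involves at most two clients, then it is valid for $Q$.*

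*Proof.* Choose distinct clients $p,q$ that include the involved ones. Put
$$\gamma=\pi_0-\rho(J),\qquad a_e=\pi_{pe}-\rho(e),\qquad b_e=\pi_{qe}-\rho(e).$$
The inequality becomes
$$\sum_{e\in P}(a_ez_{pe}+b_ez_{qe})+\sum_{j\in J}\rho_js_j\le\gamma.\tag{8}$$
Evaluate it at points where none, one or both of $p,q$ are assigned and all unused sites are closed. This gives
$$\gamma\ge0,\qquad a_e\le\gamma,\qquad b_e\le\gamma,\qquad a_e+b_f+\rho(e\cap f)\le\gamma\ \text{ if }e\cap f\ne\emptyset.\tag{9}$$
We distinguish two cases.

*Case 1: $p,q$ are tied, or $\gamma=0$.* We use only (9) and $\rho\ge0$. For each site define
$$u_j=\max\Big\{-\rho_j,\ \max_{e\ni j}a_e\Big\},\qquad v_j=u_j+\rho_j.$$
Then $u_j\le\gamma$ and $v_j\ge0$. Moreover,
$$a_e\le u_j\quad\text{and}\quad b_e\le\gamma-v_j\qquad\text{for all }e\ni j.\tag{10}$$
The second bound is $b_e\le\gamma$ if $u_j=-\rho_j$. Otherwise it follows from the last condition in (9).

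For $t\in\mathbb R$, partition $J$ into
$$A_t=\{j:t<u_j\},\qquad M_t=\{j:u_j\le t<v_j\},\qquad B_t=\{j:v_j\le t\}.$$
We have $B_t=\emptyset$ for $t<0$, and $A_t=\emptyset$ for $t\ge\gamma$. At any point of $Q$, Lemma 1 therefore gives
$$\Phi(A_t,M_t,B_t)-[t<0]\,z_p(P)-[t\ge\gamma]\,z_q(P)\le[0\le t<\gamma].$$
The tie is needed only for $0\le t<\gamma$, and this range is empty if $\gamma=0$. Both sides are step functions of $t$ that vanish for large $|t|$.

For $e=\{j,k\}$, put $u_e=\min\{u_j,u_k\}$ and $v_e=\max\{v_j,v_k\}$. The length of $[u_j,v_j)\cap[u_k,v_k)$ is
$$\ell_e=\big(\rho(e)-v_e+u_e\big)^+.$$
Integrating over $t$ yields
$$\sum_{e\in P}\big(u_ez_{pe}+(\gamma-v_e)z_{qe}-\ell_e\mu_e\big)+\sum_{j\in J}\rho_js_j\le\gamma.\tag{11}$$

By (10), the numbers $u_e-a_e$ and $\gamma-v_e-b_e$ are nonnegative. By (9) with $f=e$, their sum is at least $\rho(e)-v_e+u_e$. Hence their sum is at least $\ell_e$. Since $z_{pe},z_{qe}\ge\mu_e\ge0$,
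$$(u_e-a_e)z_{pe}+(\gamma-v_e-b_e)z_{qe}\ge\ell_e\mu_e.$$
So the left-hand side of (8) is at most that of (11), and (8) holds on $Q$.

*Case 2: $p,q$ are not tied.* Disjoint pairs are now feasible too, so $a_e+b_f\le\gamma$ for all $e,f$. Let $\alpha=\max\{0,\max_ea_e\}$. Then $0\le\alpha\le\gamma$, $a_e\le\alpha$ and $b_f\le\gamma-\alpha$.

Replace $a_e$ by $a_e-\alpha$, $b_e$ by $b_e-(\gamma-\alpha)$, and $\gamma$ by $0$. The new data satisfy (9), so by Case 1 the corresponding inequality (8) holds on $Q$. Adding $\alpha z_p(P)+(\gamma-\alpha)z_q(P)\le\gamma$, which follows from (1), recovers the original inequality. □

To pass from two clients to forests, we use a theorem of Chvátal [10]. If a graph is the union of two induced subgraphs whose intersection is complete or empty, then linear descriptions of their stable set polytopes together describe that of the whole graph.

**Lemma 2.** *Let $G'$ be an induced subgraph of $G$. A facet of the stable set polytope of $G'$ whose client graph is a forest involves at most two clients.*

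*Proof.* Nonnegativity constraints involve at most one client. Let $N$ be the support of any other facet. The inequality is a facet with full support for $G[N]$. By Chvátal's theorem, $G[N]$ is connected and cannot be disconnected by deleting a complete subgraph.

A forest with at least three nodes is disconnected or has a cut node $i$. In the first case let $K=\emptyset$. In the second let $K$ consist of the variables of client $i$ in $N$, which are pairwise adjacent.

A path in $G[N]$ can pass from one client to another only along a tie conflict or through a node $y_j\in N$. Either step corresponds to an edge of the client graph. Hence $G[N]-K$ is disconnected, a contradiction. □

**Theorem 1.** *Let $n\ge2$ and $m\ge3$, and let $G_T$ be arbitrary.*

*(a) The inequalities (1), the admissible inequalities (5) and the admissible inequalities (6) define facets of $\mathcal B$.*

*(b) The facets of $\mathcal B$ whose client graph is a forest are exactly those that involve at most two clients. They are the nonnegativity constraints, (1), the admissible inequalities (5), and the admissible inequalities (6) with $|C|=2$.*

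*Proof.* Constraints (1) are clique facets by [7]. The rest of (a) is Propositions 1 and 2.

The inequalities listed in (b) are facets, and each involves at most two clients. Conversely, take a facet with an acyclic client graph, other than a nonnegativity constraint. By Lemma 2 and Proposition 3, it is valid for $Q$. Since $\mathcal B\subseteq Q$ and $\mathcal B$ is full-dimensional, it also defines a facet of $Q$. It is therefore one of the inequalities defining $Q$. □

**Corollary 1.** *Restrict each client $i$ to a set $K_i\subseteq J$ of sites. Join two clients if they are tied or if their sets intersect. If the resulting graph is a forest, then $\mathcal B$ and $Q$ have the same face defined by $z_{ie}=0$ for all $e\not\subseteq K_i$. In particular, $\mathcal B=Q$ when $n=2$.*

*Proof.* This face of $\mathcal B$ is the stable set polytope of an induced subgraph of $G$. Each of its facets has an acyclic client graph, so it involves at most two clients by Lemma 2. Extended by zero coefficients, it is valid for $\mathcal B$. It is then a nonnegativity constraint or, by Proposition 3, valid for $Q$. □

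**Remark 1.** The clique facets of [7] are exactly the inequalities in Theorem 1(a) with right-hand side 1. A tied pair supports $2^m-2m-2$ inequalities (4). In contrast, every ordered pair of clients supports $(1-o(1))2^{\binom m2}$ facets (5) with $M=J$, since almost every graph is connected and has no node adjacent to all the others.

**Remark 2.** Let $\mathcal Z$ be the face $y=0$ of $\mathcal B$, viewed in the space of the $z$-variables. If $G_T$ is a forest, Lemma 2 applies to every facet of $\mathcal Z$. When $\rho=0$, all the sets $M_t$ in the proof of Proposition 3 are empty. So $\mathcal Z$ is described by nonnegativity, (1) and (4). This special case is essentially the result of [8].

## 5. Three clients and cycles of ties

We now show that the coefficients are no longer bounded once a cycle is allowed.

For a tripartite graph $H$, let $\mathcal T(H)$ be the convex hull of the edge incidence vectors of its triangles. These polytopes are faces of the marginal polytopes of three-way tables, whose facets are known to be complicated [11]. The idea of encoding linear equations in such tables comes from De Loera and Onn [12]. We give a direct construction suited to our purpose.

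Fix distinct positive integers $d_1,\dots,d_r$, with $r\ge1$. Let $S$ be a finite set of nonnegative integers containing $0,1,d_1,\dots,d_r$, in which every element greater than 1 is a sum of two positive elements of $S$, possibly equal.

**Lemma 3.** *There is a tripartite graph $H$ with $6|S|+r$ nodes such that $\mathcal T(H)$ has a facet whose nonzero slacks at vertices are $d_1,\dots,d_r$.*

*Proof.* The three parts are $U=\{u_1,u_2,u_3\}$, $V=\{1,2,3\}\times S$ and a set $W\subseteq S^3$. The set $W$ consists of:

- the triples $(c,0,c)$ and $(0,c,c)$, for $c\in S$;
- one triple $(c',c'',c)$ with $c',c''>0$ and $c'+c''=c$, for each $c\in S$ with $c>1$;
- the *marked* triples $(d_\nu,0,0)$, for $\nu=1,\dots,r$.

Thus $|W|=3|S|-3+r$. Join $(h,c)\in V$ to $u_h$ and $u_{h+1}$, where $u_4=u_1$. Join $w=(c_1,c_2,c_3)\in W$ to all of $U$ and to the three nodes $(h,c_h)$.

The neighbours of $w$ induce a hexagon. The triangles through $w$ are
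$$T^+_{w,h}=\{w,(h,c_h),u_h\},\qquad T^-_{w,h}=\{w,(h,c_h),u_{h+1}\},\qquad h=1,2,3.$$

Since every triangle has three edges, the affine functions on $\mathcal T(H)$ are the functions $\sigma(T)=\sum_{e\subset T}\lambda_e$. We claim that a function $\sigma$ on the triangles has this form if and only if there are $\theta_1,\theta_2,\theta_3:S\to\mathbb R$ with
$$\sum_{h=1}^3\big(\sigma(T^+_{w,h})-\sigma(T^-_{w,h})\big)=\sum_{h=1}^3\theta_h(c_h)\qquad\text{for all }w=(c_1,c_2,c_3)\in W.\tag{12}$$
For necessity, take $\theta_h(c)=\lambda_{(h,c)u_h}-\lambda_{(h,c)u_{h+1}}$; the weights of the edges at $w$ cancel. For sufficiency, choose weights between $U$ and $V$ with these differences. The six weights at $w$ must then have prescribed sums for consecutive nodes of the hexagon. Such a system is solvable exactly when the alternating sum of its right-hand sides is zero, which is (12).

Let $T_\nu=T^+_{w,1}$ for $w=(d_\nu,0,0)$. Suppose that an affine function $\sigma$ vanishes on all triangles other than $T_1,\dots,T_r$. By adding to the $\theta_h$ three constants with sum zero, we may assume that $\theta_1(0)=\theta_2(0)=0$.

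The first group of triples gives $\theta_1=\theta_2=-\theta_3$. The second gives $\theta_1(c)=c\,\theta_1(1)$, by induction on $c$. The marked triples then give $\sigma(T_\nu)=d_\nu\theta_1(1)$. Conversely, $\theta_1(c)=\theta_2(c)=-\theta_3(c)=c$ yields such a function with $\sigma(T_\nu)=d_\nu$.

So the affine functions on $\mathcal T(H)$ that vanish on the other triangles form a one-dimensional space, spanned by a nonnegative function. Its zero set is the required facet. □

**Theorem 2.** *Let $d_1,\dots,d_r$ and $S$ be as above.*

*(a) If $n\ge3$ and $m\ge6|S|+r$, then for any $G_T$ some facet of $\mathcal B$ has positive slacks proportional to $d_1,\dots,d_r$ at $r$ vertices.*

*(b) If $G_T$ has a chordless cycle of length $k\ge3$ and $m\ge6|S|+r+3(k-3)$, the same holds for $\mathcal Z$.*

*Proof.* We first find a face affinely isomorphic to $\mathcal T(H)$, with $H$ as in Lemma 3.

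For (a), identify the nodes of $H$ with sites and choose three clients. Allow the first to use only edges of $H$ between $U$ and $V$, the second only those between $V$ and $W$, and the third only those between $W$ and $U$. Fix all other $z$-variables to zero, and make (1) tight for the three clients.

On this face at least one site in each of $U,V,W$ is open, so $y(J)\le m-3$. Equality holds at a vertex exactly when the three pairs form a triangle and all other sites are closed. Every triangle respects all possible ties. On the smaller face where equality holds, $y_j=1-\frac12\sum_ix_{ij}$. That face is therefore isomorphic to $\mathcal T(H)$.

For (b), let the cycle be $i_1,\dots,i_k$. Take disjoint sets of sites $L_1=U$, $L_2=V$, $L_3=W$, and copies $L_4,\dots,L_k$ of $U$. Put $L_{k+1}=L_1$. Allow client $i_h$ only pairs between $L_h$ and $L_{h+1}$. For $h\le3$, these are the pairs corresponding to edges of $H$. For $h\ge4$, they are the pairs joining two copies of the same node. Fix all other variables to zero, and make (1) tight for these clients.

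Consecutive clients can share a site only in their common set, and there are no other ties among them. So the vertices of this face correspond to the triangles of $H$. The variables of $i_4,\dots,i_k$ are sums of variables of $i_1$. This face is again isomorphic to $\mathcal T(H)$.

In either case, let $F$ be the face just constructed, and let $F'$ be its facet given by Lemma 3. Since $F'$ is an intersection of facets of the whole polytope, one of these contains $F'$ but not $F$. Its slack, restricted to $F$, is a positive multiple of the slack of $F'$. □

**Corollary 2.** *Let $t\ge1$, $n\ge3$ and $m\ge6t+14$. Then $\mathcal B$ has a facet which, in every integer scaling, has right-hand side at least $2^t$ and a coefficient at least $2^t/(n+m)$. The same holds for $\mathcal Z$ if $G_T$ has a chordless cycle of length $k$ and $m\ge6t+3k+5$.*

*Proof.* Apply Theorem 2 with $(d_1,d_2)=(1,2^t)$ and $S=\{0,1,2,4,\dots,2^t\}$. In any integer scaling, some slack is at least $2^t$. The facet is not a nonnegativity constraint, because it has two different positive slacks. Its coefficients are thus nonnegative, so its right-hand side is at least $2^t$. Finally, a tight vertex has at most $n+m$ entries equal to one. □

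With Corollary 1 and Remark 2, this gives a dichotomy. Fix $G_T$, with $n\ge2$, and let $m$ grow. The facets of $\mathcal B$ have bounded integer coefficients if and only if $n=2$. Those of $\mathcal Z$ have bounded integer coefficients if and only if $G_T$ is a forest.

## 6. Separation

We use a classical result of Picard and Ratliff [13]. A quadratic function of $N$ binary variables, in which every product of distinct variables has a nonnegative coefficient, can be maximized by one minimum cut computation on $N+2$ nodes. This takes $O(N^3)$ arithmetic operations [14].

**Proposition 4.** *Given a rational point $(z,y)$, one can find a violated facet from the list in Theorem 1(b), or conclude that none exists, in $O(n^2m^3)$ arithmetic operations.*

*Proof.* Check nonnegativity, (1) and (2) directly, and suppose that they hold.

For each ordered pair $(p,q)$, maximize the right-hand side of (7) over $M\subseteq J$. In the incidence vector of $M$, this is a quadratic function with product coefficients $(z_{pe}-z_{qe})^+\ge0$. If the maximum is positive, we have a violated inequality (5). The decomposition in the proof of Lemma 1 then gives a violated admissible one.

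Suppose that all inequalities (5) hold. For each tied pair, we maximize $\Phi(A,M,B)$. Encode a partition by
$$\xi_j=[j\in A],\qquad\eta_j=[j\in A\cup M],$$
so that $\xi_j\le\eta_j$. The terms $s_j(\eta_j-\xi_j)$ are linear. A pair $e=\{j,k\}$ contributes
$$z_{pe}\xi_j\xi_k+z_{qe}(1-\eta_j)(1-\eta_k)-\mu_e(\eta_j-\xi_j)(\eta_k-\xi_k).$$
The quadratic part of this expression is
$$(z_{pe}-\mu_e)\xi_j\xi_k+(z_{qe}-\mu_e)\eta_j\eta_k+\mu_e(\xi_j\eta_k+\xi_k\eta_j),$$
and all its coefficients are nonnegative.

Enforce $\xi_j\le\eta_j$ by adding $-L\xi_j(1-\eta_j)$, where $L$ exceeds the sum of the absolute values of all other coefficients. The new products also have nonnegative coefficients. One minimum cut on $2m+2$ nodes therefore maximizes $\Phi$.

If the maximum exceeds 1, the last part of the proof of Lemma 1 shows that $|A|,|B|\ge2$. Giving each $e\in P(M)$ to the client with the smaller value on $e$ yields a violated admissible inequality (6). Otherwise all inequalities (6) for this pair hold. □

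**Corollary 3.** *At a nonnegative point satisfying (1), the inequalities (4) for a given tied pair can be separated by one minimum cut on $m+2$ nodes. If $G_T$ is triangle-free, all the clique facets of $\mathcal B$ can be separated in polynomial time.*

*Proof.* Set $\eta=\xi$ above, so that $M=\emptyset$. The product coefficients are $z_{pe}+z_{qe}\ge0$. By (1), a value greater than 1 requires $|A|,|B|\ge2$. If $G_T$ is triangle-free, every inequality (4) has $|C|=2$. □

**Remark 3.** Corollary 2 of [7] asserts that separating (4) for a tied pair is NP-hard. The underlying reduction, Proposition 3 of [7], establishes hardness for weights of arbitrary sign, and it uses negative weights. In the separation problem the weights are values of $z$, which are nonnegative. The reduction therefore does not apply, and the assertion cannot hold unless P = NP. The classification of clique facets in [7] is unaffected.

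## 7. Conclusions

The clique facets of the DPLP are the first members of two much larger families. Together with the assignment and nonnegativity constraints, these families account for every facet with an acyclic client graph. Those facets have coefficients in $\{0,1,2\}$ and can be separated by minimum cuts. With three clients the coefficients can be exponentially large.

We have not addressed the separation of (4) or (6) for $|C|\ge3$, and we report no computational experiments. Measuring the effect of the new cuts within branch and cut is a natural next step.
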